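\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mat}{\mathbf}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}

\title{When Does PageRank Rank by Degree\\ in the Erd\H os--R\'enyi Graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank on an undirected random graph with large degrees is known to be close to a mixture of the restart distribution and the degree distribution. With uniform restart, this mixture orders the vertices by degree. We ask whether PageRank does the same, in the graph $G(n,p)$ with $(1+\varepsilon_0)\log n\le np\le(1-\varepsilon_0)n$. For a fixed damping factor $\alpha$, PageRank misreads the degree of a vertex by an asymptotically Gaussian amount with standard deviation $(1-\alpha)(1-p)$, and we find the asymptotic number of pairs that it inverts. The absence of inversions has a sharp threshold, with an explicit constant, at $1-\alpha$ of order $1/\sqrt{\log n}$. For fixed $\alpha$, the vertex of highest PageRank has maximum degree with high probability if and only if $np/\log n\to\infty$. In that case the two rankings first differ at a position of order $(np/\log n)^{1/4}$, which has a Rayleigh limit law.

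\medskip\noindent\textbf{Key-words:} PageRank, undirected random graphs, ranking, damping factor, sharp threshold.
\end{abstract}

\section{Introduction}

PageRank is mostly used through the order that it induces on the vertices, whereas its theory on undirected random graphs deals with the values of the scores. Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii \cite{AKOR} approximated PageRank by a mixture of the restart distribution and the degree distribution, and for the Erd\H os--R\'enyi (ER) graph with $np\gg\log n$ their approximation is element-wise. Later work includes mean-field analysis of generalized PageRank \cite{LCM}, local limits \cite{GHL} and tail bounds \cite{HHL}. When the restart is uniform, the mixture of \cite{AKOR} is an increasing function of the degree, which suggests that PageRank simply sorts the vertices by degree. This does not follow from the approximation. For $np\gg\log n$ all the scores equal $(1+o(1))/n$, so a relative error $o(1)$ is compatible with any ranking at all.

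Rankings have been studied mainly by other means. The works \cite{FBFM,GB} estimate the fluctuations of PageRank in directed networks by mean-field arguments, and \cite{GB} compares them with the gaps between the top scores. Rank reversals caused by a change of the damping factor are measured on Web data in \cite{SCGP}, and \cite{EHNP} compares centralities through the overlap of their top fractions of vertices. The closest rigorous work is that of Cai, Caputo, Perarnau and Quattropani \cite{CCPQ} on the directed configuration model. They show that, for a class of degree sequences called extremal, the vertex of largest in-degree has the largest stationary probability. On a fixed connected undirected graph, PageRank tends to the degree distribution as $\alpha\to1$, a fact applied to rankings in \cite{BFV}. We know of no earlier result that determines when the two rankings of an ER graph agree.

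This paper answers the question from just above the connectivity threshold up to dense graphs. First, we identify the error of the mixture approximation. It has the same order as the effect of one additional edge, at every density, and this lets us count the inverted pairs (Theorem~\ref{th:bulk}). Next, we find how close to $1$ the damping factor must be for all inversions to disappear (Theorem~\ref{th:crit}). Finally, we locate the first disagreement between the two rankings, and show that it can occur at the very first position when $np$ is of order $\log n$ (Theorems~\ref{th:top} and~\ref{th:log}). The proofs use two known devices: the leave-one-out method of entrywise eigenvector analysis \cite{AFWZ,CFMW}, and the combination of a weak second moment bound with concentration, as in \cite{Fr}. The technical lemmas are proved in the appendices.

\section{Definitions}

Let $G=G(n,p)$ be the ER graph on a vertex set $V$, with adjacency matrix $\mat A$, degree vector $\mat d=\mat A\ones$ and $\mat D=\mathrm{diag}(\mat d)$. We write $N(i)$ for the set of neighbours of $i$, $\vol(G)=\sum_i d_i$, and $\bar d=\vol(G)/n$. The following is assumed throughout.

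\medskip\noindent\textit{Property 1:} $(1+\varepsilon_0)\log n\le np\le(1-\varepsilon_0)n$ for a fixed $\varepsilon_0>0$.

\medskip
PageRank with damping factor $\alpha\in(0,1)$ and uniform restart is the solution $\boldsymbol\pi=\boldsymbol\pi(\alpha)$ of
\[
\boldsymbol\pi=\alpha\mat A\mat D^{-1}\boldsymbol\pi+(1-\alpha)\ones/n .
\]
The approximation of \cite{AKOR} is $\overline\pi_i=(1-\alpha)/n+\alpha d_i/\vol(G)$. We measure its error in units of degree.

\begin{definition}
The \emph{effective degree} $\hat d_i$ is defined by $\pi_i=(1-\alpha)/n+\alpha\hat d_i/\vol(G)$.
\end{definition}

\begin{definition}
The \emph{gap} of an ordered pair $(u,v)$ of distinct vertices is $d_u-d_v$. The pair is an \emph{inversion} if $d_u>d_v$ and $\pi_u<\pi_v$. List the vertices by decreasing PageRank, breaking ties by decreasing degree. The \emph{first disagreement} $K$ is the least $j$ such that the $j$th vertex of the list does not have the $j$th largest degree, with $K=\infty$ if there is none.
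\end{definition}

We use the abbreviations
\[
w=np,\quad q=1-p,\quad \sigma=\sqrt{npq},\quad s=(1-\alpha)q,\quad \ell=\log(n^2/\sigma),\quad \omega=\sqrt{\log n}.
\]
With $\cN$ a standard normal variable, put
\[
\kappa(s)=\sum_{m\ge1}\PP\bigl(\sqrt2\,s\,\cN>m\bigr),\qquad h(t)=t\log t-t+1 .
\]
An event holds with high probability (w.h.p.) if its probability tends to $1$, and $o_{\PP}$ refers to convergence in probability. The constants $C$ do not depend on $n$ or $\alpha$, and their values vary. Inequalities are asserted for large $n$. We often use the fact that a limit holds if every subsequence has a further subsequence along which it holds.

Let $b_k=\PP(d_1=k)$. By Chernoff's bound and Property 1, we can fix $\delta_0>0$ such that $n\PP(d_1\le2\delta_0w)\to0$. By this and Bernstein's inequality, w.h.p.\ all degrees lie in
\[
\cK=\{k\in\mathbb Z:\ k\ge\delta_0w,\ |k-w|\le10\,\omega\sqrt w\},
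\]
and $nb_{\min\cK}\le1$. On $\cK$ we have $\delta_0\le k/w\le11$, $n-k\sim nq$ and $p|k-w|/w=o(1)$. Moreover,
\begin{equation}\label{eq:ratio}
\frac{b_{k+1}}{b_k}=\frac{(n-1-k)p}{(k+1)q}=1-\frac{k+1-w}{(k+1)q}.
\end{equation}
On $\cK$ this ratio lies in $[1/C,C]$ and its logarithm is $O(\omega/\sqrt w)$, so $b_k\ge n^{-C}$ there. For an interval $I\subseteq\cK$ we set $\nu(I)=n^2\sum_{k\in I}b_k^2$. Note that
\begin{equation}\label{eq:l3}
n^3\sum_{k\in I}b_k^3\le\nu(I)^{3/2}.
\end{equation}

\section{Element-wise fluctuations and the number of inversions}\label{sec:bulk}

\begin{theorem}\label{th:bulk}
Assume Property 1 and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] $(\hat d_1-d_1)/s$ converges in distribution to $\cN$, and $\max_i|\hat d_i-d_i|\le C\sqrt{\log n}$ w.h.p.
\item[(ii)] The number of inversions is $(\kappa(s)+o_{\PP}(1))\,n^2/(2\sqrt\pi\,\sigma)$.
\item[(iii)] Fix also $\alpha'\in(0,1)$ and let $s'=(1-\alpha')q$. The number of unordered pairs that $\boldsymbol\pi(\alpha)$ and $\boldsymbol\pi(\alpha')$ put in opposite orders is $(|\kappa(s)-\kappa(s')|+o_{\PP}(1))\,n^2/(2\sqrt\pi\,\sigma)$.
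\end{enumerate}
\end{theorem}

\noindent\textit{Observations:}
\begin{enumerate}
\item By (i), $\max_i|\pi_i/\overline\pi_i-1|=O(\sqrt{\log n}/(np))$ w.h.p. In units of degree, however, the error does not vanish. It is of order $1$ even in $G(n,1/2)$.
\item By (ii), there are inversions w.h.p.\ for every fixed $\alpha$. By (iii), the Kendall distance between PageRank rankings is asymptotically additive as $\alpha$ increases.
\end{enumerate}

The error comes from the degrees of the neighbours. Let $B_{ij}=A_{ij}-p$ for $i\ne j$, and define
\[
L_i=-\frac1w\sum_{j\ne i}\ \sum_{l\ne i,j}B_{ij}B_{jl}=-\frac1w\sum_{\{j,l\}\subseteq V\setminus\{i\}}(B_{ij}+B_{il})B_{jl}.
\]
This quantity does not depend on $\alpha$. Define the remainder $\rho_i=\rho_i(\alpha)$ by
\begin{equation}\label{eq:exp}
\hat d_i=d_i+(1-\alpha)\bigl[L_i+\alpha(1-d_i/w)+\rho_i\bigr].
\end{equation}
For a pair $(u,v)$ with gap $m$, the difference $\pi_u-\pi_v$ then has the sign of
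\begin{equation}\label{eq:diff}
\hat d_u-\hat d_v=m\Bigl(1-\frac{\alpha(1-\alpha)}w\Bigr)-(1-\alpha)(L_v-L_u+\rho_v-\rho_u).
\end{equation}
Our main estimate says that $\rho_i$ is small, even at a vertex of exceptional degree. It is proved in Appendix~\ref{ap:exp}.

\begin{lemma}\label{lem:exp}
There is an event $\cG$, not depending on $\alpha$ and holding w.h.p., such that:
\begin{enumerate}
\item[(a)] On $\cG$ all degrees lie in $\cK$, $\max_i|L_i|\le C\omega$, and $\sup_\alpha\max_i|\rho_i|=o(\omega)$.
\item[(b)] $\EE\bigl[e^{\omega|\rho_i|}1_{\cG}\bigm|G-i,\ d_i=k\bigr]\le C$ for all $\alpha$, $i$ and $k\in\cK$.
\end{enumerate}
\end{lemma}

The next two lemmas, proved in Appendix~\ref{ap:gauss}, show that the $L_i$ behave like independent Gaussian variables. Let $\eta=(\log\log n)^{-1/2}$. For $U\subseteq V$, let $\cF_U$ be generated by the $A_{uj}$ with $u\in U$, $j\in V$. Let $\cB_U\in\cF_U$ be the event that, for all $u\in U$ and $v\in U\setminus\{u\}$,
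\begin{equation}\label{eq:BU}
d_u\in\cK,\qquad |N(u)\cap U|\le\eta w,\qquad \Bigl|\sum_{j\ne u,v}B_{uj}B_{vj}\Bigr|\le\eta w .
\end{equation}
For $u\in U$ put
\[
L_u^U=-\frac1w\sum_{\{j,l\}\subseteq V\setminus U}(B_{uj}+B_{ul})B_{jl}.
\]
Given $\cF_U$, this is a sum of independent centred terms, each bounded by $2/w$.

\begin{lemma}\label{lem:lin}
Let $U$ be a deterministic set with $|U|\le n/\log n$.
\begin{enumerate}
\item[(a)] The probability that the second or third condition in \eqref{eq:BU} fails for some $u,v$ decays faster than any power of $n$.
\item[(b)] For fixed $r$, distinct $u_1,\dots,u_r\in U$ and $\lambda_1,\dots,\lambda_r=O(\omega)$, uniformly on $\cB_U$,
\[
\log\EE\Bigl[\exp\sum_a\lambda_aL^U_{u_a}\Bigm|\cF_U\Bigr]=\Bigl(\frac{q^2}2+o(1)\Bigr)\sum_a\lambda_a^2\,\frac{d_{u_a}}w .
\]
\item[(c)] $\max_{u\in U}|L_u-L_u^U|=o_{\PP}(\omega)$. If $|U|$ is bounded, this maximum is $O(1)$ on $\cB_U$.
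\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:loc}
Fix $r$. For distinct vertices $u_1,\dots,u_r$ and $k_1,\dots,k_r\in\cK$, let $\cE=\{d_{u_a}=k_a\text{ for all }a\}$. The following hold uniformly in the $k_a$.
\begin{enumerate}
\item[(a)] $\PP(\cE)\sim\prod_ab_{k_a}$.
\item[(b)] Given $\cE$, the variables $L_{u_a}/(q\sqrt{k_a/w})$ converge jointly to independent copies of $\cN$.
\item[(c)] If $r\le2$, then for each fixed $\lambda>0$, all $x\ge0$ and all $\alpha$,
\[
\PP(|L_{u_1}|\ge x,\ \cG\mid\cE)\le C_\lambda e^{-\lambda x},\qquad
\PP(|\rho_{u_1}|\ge x,\ \cG\mid\cE)\le Ce^{-\omega x}.
\]
\end{enumerate}
\end{lemma}

They allow us to ignore both large gaps and remainders when counting inversions. By the expectation of $Y$ on $\cG$ we mean $\EE[Y1_{\cG}]$.

\begin{lemma}\label{lem:pairs}
Let $I\subseteq\cK$ be an interval, and consider the pairs $(u,v)$ with $d_u\in I$.
\begin{enumerate}
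\item[(a)] For all $\alpha$ and $m_0\ge0$, the expected number on $\cG$ of pairs with gap greater than $m_0$ and $\pi_u\le\pi_v$ is at most $Ce^{-m_0}\nu(I)$.
\item[(b)] For fixed $\alpha$ and $m\ge0$, the expected number on $\cG$ of pairs with gap $m$ for which $\pi_u-\pi_v$ and $m-(1-\alpha)(L_v-L_u)$ do not have the same nonzero sign is $o(\nu(I))$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
By \eqref{eq:ratio} and Lemma~\ref{lem:loc}(a), the expected number on $\cG$ of pairs with gap $m$ is at most $C^{m+1}\nu(I)$. If $m\ge1$ and $\pi_u\le\pi_v$, then by \eqref{eq:diff} one of $|L_u|,|L_v|,|\rho_u|,|\rho_v|$ is at least $m/5$. Lemma~\ref{lem:loc}(c) with a large $\lambda$, summed over $m>m_0$, gives (a).

For any fixed $\varepsilon>0$, a pair counted in (b) has $|m-(1-\alpha)(L_v-L_u)|\le3\varepsilon$ or $\max(|\rho_u|,|\rho_v|)\ge\varepsilon$. Given the two degrees, this happens on $\cG$ with probability $O(\varepsilon/s)+o(1)$, by Lemma~\ref{lem:loc}(b),(c). Let $\varepsilon\to0$. \qed

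\medskip\noindent\textbf{Proof of Theorem \ref{th:bulk}:}
Part (i) follows from \eqref{eq:exp} and Lemmas~\ref{lem:exp} and~\ref{lem:loc}, since $d_1/w\to1$ in probability.

By the local limit theorem, $\nu=\nu(\cK)\sim n^2/(2\sqrt\pi\,\sigma)$. All but $o(\nu)$ of this sum comes from $|k-w|\le\sigma^{3/2}$, where $k\sim w$ and $b_{k-m}\sim b_k$ for fixed $m$. Fix $m\ge1$ and an interval $J\subseteq\mathbb R$. Let $Y$ count the pairs with degrees in $\cK$, gap $m$ and $L_v-L_u\in J$. Lemma~\ref{lem:loc} gives
\[
\EE Y=\bigl(\PP(\sqrt2\,q\,\cN\in J)+o(1)\bigr)\nu .
\]
In $\EE Y^2$, vertex-disjoint pairs contribute $(\EE Y)^2+o(\nu^2)$ by the same lemma, and overlapping pairs contribute $O(\nu^{3/2})$ by \eqref{eq:l3}. Hence $Y=\EE Y+o_{\PP}(\nu)$.

For (ii), take $J=(m/(1-\alpha),\infty)$, sum over $m\le m_0$, apply Lemma~\ref{lem:pairs} and let $m_0\to\infty$. For (iii), do the same with the interval between $m/(1-\alpha)$ and $m/(1-\alpha')$. Pairs with gap $0$ contribute $o_{\PP}(\nu)$, because by Lemma~\ref{lem:pairs}(b) both vectors order all but $o_{\PP}(\nu)$ of them according to $L$. \qed

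\section{The critical damping factor}

We now let $\alpha$ approach $1$. Define
\[
\Gamma(c)=\max_{t>0}\ t\,\bigl(1-c\,h(t)\bigr),\qquad
s_*=\frac1{2\sqrt{\Gamma(np/\log n)\,\log(n^2/\sigma)}} .
\]
The function $\Gamma$ decreases continuously from $\Gamma(1)=e/2$ to $\Gamma(\infty)=1$.

\begin{theorem}\label{th:crit}
Assume Property 1 and fix $\varepsilon\in(0,1)$. W.h.p.\ the following hold simultaneously for all $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] If $(1-\alpha)(1-p)\le(1-\varepsilon)s_*$, then $\pi_u>\pi_v$ whenever $d_u>d_v$.
\item[(ii)] If $(1-\alpha)(1-p)\ge(1+\varepsilon)s_*$, then there is an inversion.
\end{enumerate}
\end{theorem}

\noindent\textit{Observations:}
\begin{enumerate}
\item For $np=n^\gamma$ with $0<\gamma<1$, the critical value of $1-\alpha$ is asymptotic to $((8-2\gamma)\log n)^{-1/2}$. The factor $\Gamma$ matters only when $np=O(\log n)$. It appears because vertices of higher degree are rarer but noisier.
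\item For $p=1/2$ and $\alpha=0.85$, the equation $s=s_*$ gives $n\approx5\cdot10^{12}$. This is only an evaluation of an asymptotic formula, but it suggests that simulations would show perfect agreement, although agreement fails in the limit.
\end{enumerate}

The proof uses the following form of Talagrand's inequality.

\begin{lemma}[{\cite[Theorems 1.1 and 1.2]{KR}}]\label{lem:KR}
Let $X=\max_a\sum_ec_{a,e}\zeta_e$ be a finite maximum, where the $\zeta_e$ are independent and centred. Suppose that $|c_{a,e}\zeta_e|\le\beta$ and that each sum has variance at most $v$. Then for $y>0$,
\[
\PP(|X-\EE X|\ge y)\le2\exp\Bigl(-\frac{y^2}{2v+4\beta\,\EE X+3\beta y}\Bigr).
\]
\end{lemma}

For an interval $I\subseteq\cK$, let
\[
X_m(I)=\max\{L_v-L_u:\ d_u\in I,\ d_v=d_u-m\in\cK\},\qquad\max\emptyset=-\infty .
\]

\begin{lemma}\label{lem:ext}
Let $I=I_n\subseteq\cK$ be a nonempty interval on which $k/w=t+o(1)$ uniformly, where $t=t_n$. Put $x(I)=2q\sqrt{t\max(\log\nu(I),0)}$ and fix $\varepsilon>0$.
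\begin{enumerate}
\item[(a)] For fixed $m\ge1$, $\PP(X_m(I)\ge x(I)+\varepsilon\omega)\le n^{-\varepsilon^2/C}$, with $C$ independent of $I$.
\item[(b)] If $\nu(I)\ge n^\delta$ for a fixed $\delta>0$, then $X_1(I)\ge x(I)-\varepsilon\omega$ w.h.p.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
Write $x=x(I)$ and $\nu=\nu(I)$, and note that $x=O(\omega)$.

(a) Take $U=\{u,v\}$, and suppose that $\cB_U$ holds, $d_u\in I$ and $d_v=d_u-m$. Lemma~\ref{lem:lin}(b),(c) and the exponential Markov inequality give
\[
\PP(L_v-L_u\ge x+\varepsilon\omega\mid\cF_U)\le\exp\Bigl(-\frac{(x+\varepsilon\omega)^2}{4q^2t}+o(\log n)\Bigr)\le\nu^{-1}n^{-\varepsilon^2/C}.
\]
The expected number of pairs with such degrees is $O(\nu)$. Those for which $\cB_U$ fails are negligible by Lemma~\ref{lem:lin}(a).

(b) Fix a set $U$ of $\lfloor n/\log n\rfloor$ vertices. Let $F$ be the set of $(u,v)\in U^2$ with $d_u\in I$ and $d_v=d_u-1\in\cK$. By Lemma~\ref{lem:loc}(a), \eqref{eq:ratio} and $nb_{\min\cK}\le1$, the mean of $|F|$ is of order $\nu/\log^2n$. By \eqref{eq:l3}, the expected number of ordered pairs of distinct elements of $F$ sharing a vertex is $O(\nu^{3/2}/\log^3n)$. It follows that $\operatorname{Var}|F|=o((\EE|F|)^2)$. So w.h.p.\ $|F|=\nu n^{o(1)}$, there are at most $\nu^{3/2}$ such overlapping pairs, and $\cB_U$ holds. We condition on an outcome of $\cF_U$ with these three properties.

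Let $z=x/2$, so that $\exp(-z^2/(2q^2t))=\nu^{-1/2}$. For $r\le4$ distinct vertices occurring in $F$ and any choice of signs,
\begin{equation}\label{eq:GE}
\PP\bigl(\pm L^U_{u_1}>z,\dots,\pm L^U_{u_r}>z\bigr)=\nu^{-r/2}n^{o(1)} .
\end{equation}
Indeed, pass to a subsequence along which $q$, $t$ and $z/\omega$ converge. By Lemma~\ref{lem:lin}(b) and the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, the vector $(L^U_{u_a}/\omega)_a$ satisfies a large deviation principle with speed $\log n$ and rate function $\|\cdot\|_2^2/(2q^2t)$. This holds for every sequence of vertices and of conditionings, so \eqref{eq:GE} is uniform.

Let $Y$ count the $(u,v)\in F$ with $L_u^U<-z$ and $L_v^U>z$. Two distinct overlapping elements of $F$ involve exactly three vertices. Therefore \eqref{eq:GE} gives $\EE Y=n^{o(1)}$ and
\[
\EE Y^2\le n^{o(1)}\bigl(\nu^2\nu^{-2}+\nu^{3/2}\nu^{-3/2}+\nu\,\nu^{-1}\bigr)=n^{o(1)} .
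\]
Hence $X=\max_{(u,v)\in F}(L_v^U-L_u^U)$ satisfies $\PP(X>x)\ge(\EE Y)^2/\EE Y^2\ge n^{-o(1)}$.

Each difference $L_v^U-L_u^U$ has summands bounded by $4/w$, and has bounded variance by \eqref{eq:cov} below. By Lemma~\ref{lem:lin}(b), $\EE X\le\omega^{-1}\log(n^2e^{C\omega^2})\le C\omega$. Lemma~\ref{lem:KR} thus shows that $\PP(|X-\EE X|\ge\varepsilon\omega/4)$ is at most a fixed negative power of $n$. This forces $\EE X\ge x-\varepsilon\omega/4$, and then $X\ge x-\varepsilon\omega/2$ w.h.p. Finally, Lemma~\ref{lem:lin}(c) lets us replace $L^U$ by $L$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:crit}:}
Let $x_*=q/s_*$, which is of order $\omega$. We claim that, for each fixed $m\ge1$,
\begin{equation}\label{eq:Xm}
X_m(\cK)\le x_*+o_{\PP}(\omega),\qquad X_1(\cK)\ge x_*-o_{\PP}(\omega).
\end{equation}
We may assume that $w/\log n\to c\in(1,\infty]$. If $c=\infty$, apply Lemma~\ref{lem:ext} with $I=\cK$ and $t=1$, noting that $\log\nu(\cK)=\ell+O(1)$.

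If $c<\infty$, then $\ell\sim2\log n$ and $|\cK|=O(\log n)$. Stirling's formula gives $b_k=n^{-ch(k/w)+o(1)}$ uniformly on $\cK$. With $t=k/w$ we get
\[
x(\{k\})^2=4q^2\ell\,\bigl[\max\{t(1-ch(t)),0\}+o(1)\bigr].
\]
Lemma~\ref{lem:ext}(a) and a union bound over $k$ give the upper bound. A maximizer $t$ in the definition of $\Gamma(c)$ has $t\ge1$ and $ch(t)<1$. So $t<e$ and $c(t-1)^2\le2e\,ch(t)<2e$, which shows that $\lfloor tw\rfloor\in\cK$. Lemma~\ref{lem:ext}(b) with $I=\{\lfloor tw\rfloor\}$ gives the lower bound.

Now work on $\cG$, where the remainders are $o(\omega)$ uniformly in $\alpha$. If $1-\alpha\ge(1+\varepsilon)/x_*$, the pair attaining $X_1(\cK)$ makes \eqref{eq:diff} negative. If $1-\alpha\le(1-\varepsilon)/x_*$, the last term of \eqref{eq:diff} is bounded by a constant, so \eqref{eq:diff} is positive for all gaps above some constant $m_0$. For $1\le m\le m_0$, it is at least $\varepsilon-o_{\PP}(1)$ by \eqref{eq:Xm}. Since \eqref{eq:Xm} does not involve $\alpha$, these conclusions hold for all $\alpha$ at once. \qed

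\section{The top of the ranking}

\subsection{Degrees much larger than $\log n$}

\begin{theorem}\label{th:top}
Assume Property 1 and $np/\log n\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $\alpha\in(0,1)$ and $x>0$,
\[
\PP\biggl(K>\frac{x}{\sqrt{\kappa(s)}}\Bigl(\frac{np(1-p)}{\log(n^2/\sigma)}\Bigr)^{1/4}\biggr)\to e^{-x^2/2}.
\]
\item[(ii)] If $\alpha=\alpha_n\in(0,1)$ satisfies $s\ge(1+\varepsilon)s_*$ for a fixed $\varepsilon>0$, then
\[
\log K=\frac12\log\sigma+\frac1{8s^2}+o_{\PP}(\log n).
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Observations:}
\begin{enumerate}
\item The scale in (i) is familiar from the work of Bollob\'as on the distinctness of the highest degrees \cite[Chapter 3]{Bol}. PageRank follows the degrees up to this scale, and no further.
\item The main term in (ii) reaches $(1+o(1))\log n$ at $s=s_*$. Thus (ii) describes how the agreement spreads down the list as $\alpha$ grows to its critical value.
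\end{enumerate}

\noindent\textbf{Proof:}
Let $R=R_n\to\infty$, with $R\le n^{1-\delta}$ for a fixed $\delta>0$. Define
\[
k_R=\min\{k:n\PP(d_1\ge k)\le R\},\qquad I_R=\cK\cap[k_R,\infty),\qquad\theta_R=\sqrt{2\log(n/R)}/\sigma .
\]
Since $\omega=o(\sigma)$, moderate deviations for the binomial law give $k_R-w\sim\sigma^2\theta_R$. By \eqref{eq:ratio}, the ratio $b_{k+1}/b_k$ is decreasing in $k$ and equals $1-(1+o(1))\theta_R$ for $|k-k_R|\le\sigma$. Also $\theta_R\to0$ and $\sigma\theta_R\to\infty$. Summing geometric series gives $\sum_{k\in I_R}b_k^j\sim b_{k_R}^j/(j\theta_R)$, and the minimality of $k_R$ gives $b_{k_R}/\theta_R\sim R/n$. So for fixed $j\ge1$,
\begin{equation}\label{eq:geo}
n^j\sum_{k\in I_R}b_k^j\sim R^j\theta_R^{\,j-1}/j .
\end{equation}
Let $N_R$ be the number of vertices of degree at least $k_R$. By Lemma~\ref{lem:loc}(a) and Chebyshev's inequality, $N_R/R\to1$ in probability. The definition of $K$ gives
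\begin{equation}\label{eq:K}
K>N_R\iff\text{there is no inversion $(u,v)$ with }d_u\ge k_R .
\end{equation}

(i) We may assume that $s$ converges. Put $\theta=\sqrt\ell/\sigma$ and $R=x(\kappa(s)\theta)^{-1/2}$. Then $\theta_R\sim\theta$, and $\nu(I_R)\sim x^2/(2\kappa(s))$ by \eqref{eq:geo}. Fix $m_0$. Let $Y$ count the pairs with $d_u\in I_R$, gap $m\in[1,m_0]$ and $(1-\alpha)(L_v-L_u)>m$.

We compute the $r$th factorial moment of $Y$. By Lemma~\ref{lem:loc}, the $r$-tuples of vertex-disjoint pairs contribute $\Lambda^r+o(1)$, where
\[
\Lambda=\lim_{n\to\infty}\nu(I_R)\sum_{m=1}^{m_0}\PP(\sqrt2\,s\,\cN>m).
\]
View any other $r$-tuple as the edge set of a graph. In a component with $j$ vertices, all degrees are within $O(1)$ of one element of $I_R$. By Lemma~\ref{lem:loc}(a) and \eqref{eq:geo}, the component contributes a factor $O(R^j\theta^{j-1})=O(\theta^{j/2-1})$. Some component has $j\ge3$, so these tuples contribute $o(1)$. Hence $Y$ converges to a Poisson variable with mean $\Lambda$.

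By Lemma~\ref{lem:pairs}, $Y$ equals the number of inversions in \eqref{eq:K}, except with probability at most $Ce^{-m_0}\nu(I_R)+o(1)$. Letting $m_0\to\infty$ gives $\PP(K>N_R)\to e^{-x^2/2}$. The limit is continuous in $x$, so $N_R$ may be replaced by $R$.

(ii) Let $R_0=\sqrt\sigma\,e^{1/(8s^2)}$. As $s_*\sim1/(2\sqrt\ell)$, we have $1/s=O(\omega)$, and $R_0\le n^{1-2\delta}$ for all small fixed $\delta>0$. Put $R_\pm=R_0n^{\pm\delta}$. Provided that $R_\pm\to\infty$, \eqref{eq:geo} gives
\[
\log\nu(I_{R_\pm})=\frac1{4s^2}\pm2\delta\log n+o(\log n).
\]
We apply Lemma~\ref{lem:ext} with $t=1$, and write $\gamma$ for a positive constant depending on $\delta$.

For $R_+$ we have $\nu(I_{R_+})\ge n^\delta$ and $x(I_{R_+})\ge1/(1-\alpha)+\gamma\omega$. By Lemma~\ref{lem:ext}(b), Lemma~\ref{lem:exp}(a) and \eqref{eq:diff}, w.h.p.\ there is an inversion with $d_u\in I_{R_+}$. So $K\le2R_+$ w.h.p.

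It remains to show that $K\ge R_0n^{-2\delta}$ w.h.p. This is trivial if $R_-\le n^\delta$, so assume that $R_->n^\delta$. By \eqref{eq:K}, it suffices to exclude inversions with $d_u\in I_{R_-}$. If $1/(4s^2)\le\delta\log n$, then $\nu(I_{R_-})\to0$ and Lemma~\ref{lem:pairs}(a) excludes them. Otherwise $x(I_{R_-})\le1/(1-\alpha)-\gamma\omega$. In this case $1-\alpha=O(1/\omega)$, so on $\cG$ only bounded gaps can be inverted. For these gaps, Lemma~\ref{lem:ext}(a) shows that w.h.p.\ \eqref{eq:diff} is at least $(1-\alpha)(\gamma\omega/2-1/w)>0$. Since $\delta$ is arbitrarily small, (ii) follows. \qed

\subsection{Degrees of order $\log n$}

Suppose that $np/\log n\to c\in(1,\infty)$, and let $t>1$ solve $ch(t)=1$. Let $k_n$ be the largest $k$ with $nb_k\ge1$, and put $\mu_n=nb_{k_n}$. As in the proof of Theorem~\ref{th:crit}, Stirling's formula gives $k_n/w\to t$, and $k_n+j\in\cK$ for each fixed $j$. By \eqref{eq:ratio}, $nb_{k_n+j}\sim\mu_nt^{-j}$. In particular $1\le\mu_n\le t+o(1)$.

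\begin{theorem}\label{th:log}
Fix $\alpha\in(0,1)$, and suppose that $np/\log n\to c\in(1,\infty)$ and $\mu_n\to\mu$ along a sequence of values of $n$. At each level $j\in\mathbb Z$ place a Poisson number of points with mean $\mu t^{-j}$, and give each of them a score distributed as $j+(1-\alpha)\sqrt t\,\cN$, all independently. Then $\PP(K>1)$ converges to the probability that the point of highest score lies on the highest occupied level. This probability is strictly between $0$ and $1$.
\end{theorem}

\noindent\textbf{Proof:}
In the limiting model, the expected number of points above any given level is finite, and so is the expected number above any given score. Hence almost surely there is a highest level and a unique highest score. With positive probability there is exactly one point at level $1$ and none above it. Given this, the score of that point is Gaussian and independent of the best lower score. So both outcomes have positive probability.

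PageRank orders the vertices by $\tau_i=\hat d_i-k_n-\alpha(1-\alpha)(1-t)$. By \eqref{eq:exp},
\[
\tau_i=d_i-k_n+(1-\alpha)(L_i+\rho_i)+\alpha(1-\alpha)(t-d_i/w).
\]
Fix a large $J$, and consider the points $(d_i-k_n,\ d_i-k_n+(1-\alpha)L_i)$ with $|d_i-k_n|\le J$. By Lemma~\ref{lem:loc}(a),(b), the joint factorial moments of their counts in disjoint sets of the form $\{j\}\times\text{interval}$ converge to those of the limiting model. So these points converge in law to that model, restricted to the levels $|j|\le J$. By Lemma~\ref{lem:loc}(c), the same holds with $\tau_i$ as the second coordinate.

By \eqref{eq:ratio}, the expected number of vertices with $d_i>k_n+J$ is exponentially small in $J$. On $\cG$, a vertex with $d_i=k_n-j$, $j>J$, and $\tau_i\ge-J/2$ must have $|L_i|\ge j/5$ or $|\rho_i|\ge j/5$. Since $nb_{k_n-j}\le C^{j+1}$, Lemma~\ref{lem:loc}(c) bounds the expected number on $\cG$ of such vertices by $Ce^{-J}$. Let $n\to\infty$ and then $J\to\infty$. \qed

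\begin{corollary}
Assume Property 1 and fix $\alpha\in(0,1)$. The first vertex of the PageRank list has maximum degree w.h.p.\ if and only if $np/\log n\to\infty$.
\end{corollary}

\noindent\textbf{Proof:}
If $np/\log n\to\infty$, then $K\to\infty$ in probability by Theorem~\ref{th:top}(i). Otherwise Theorem~\ref{th:log} applies along a subsequence. \qed

\section{Conclusions}

For ER graphs satisfying Property 1, PageRank with uniform restart and fixed damping behaves like the degree observed with Gaussian noise of order one. This description gives the number of inversions, the position of the first disagreement and the exact condition for the two rankings to share their leader. The same expansion, being uniform in $\alpha$, gives the critical damping factor. We have not determined the width of the transition in Theorem~\ref{th:crit}. We have also not treated graphs below the connectivity threshold, Chung--Lu graphs with unequal weights, or non-uniform restart.

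\appendix

\section{Proof of Lemma \ref{lem:exp}}\label{ap:exp}

For a graph without isolated vertices, define $\mat y$ by $\vol(G)\boldsymbol\pi=\mat D(\ones+(1-\alpha)\mat y)$, and put $\mat Z=\mat A\mat y$ and $\boldsymbol\xi=\mat d-\bar d\ones$. The PageRank equation gives
\begin{equation}\label{eq:y}
(\mat D-\alpha\mat A)\mat y=-\boldsymbol\xi,\qquad\hat d_i=d_i+(1-\alpha)Z_i .
\end{equation}
Summing the coordinates of the first equation shows that $\mat d^T\mat y=0$. We compare $\mat y$ with the corresponding vector of $G-i$, which is independent of $N(i)$. Primes mark the quantities of $G-i$, and $\avg$ denotes the average over the vertices of the graph in question.

\medskip\noindent\textit{Step 1: typical graphs.}
Call a graph on $n$ or $n-1$ vertices \emph{typical} if
\begin{gather*}
w/C\le d_j\le Cw\ \text{ for all }j,\qquad|\bar d-w|\le C\omega\sqrt p,\qquad\|\mat A-p\ones\ones^T\|_2\le C\sqrt w,\\
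\avg\,e^{(d_j-w)^2/(Cw)}\le C,\qquad|\avg\,(d_j-w)^2-wq|\le Cw/\omega .
\end{gather*}
W.h.p.\ $G$ has all its degrees in $\cK$ and is typical. Indeed, the second condition follows from $\operatorname{Var}\bar d\le2p$. The third follows from the bound $\|\mat A-\EE\mat A\|_2\le C\sqrt{np}$, valid w.h.p.\ for $np\ge\log n$; see \cite{FO} and \cite[Theorem 5.2]{LR}. For the last two, conditioning on $A_{12}$ gives, for any function $\psi$,
\[
\operatorname{Cov}(\psi(d_1),\psi(d_2))=pq\,\bigl(\EE[\psi(X+1)-\psi(X)]\bigr)^2,\qquad X\sim\mathrm{Bin}(n-2,p).
\]
Take $\psi(x)=(x-w)^2/w$, or $\psi(x)=\exp(\min\{(x-w)^2,100w^2\}/(Cw))$ with $C$ large. The truncation has no effect on $\cK$. In both cases Bernstein's inequality gives $\EE\psi(d_1)^2=O(1)$ and $\EE|\psi(X+1)-\psi(X)|=O(w^{-1/2})$. So $\avg\psi(d_j)$ has variance $O(1/n)$, and Chebyshev's inequality applies.

On this event every $G-i$ is typical too, with a larger constant. To see this, note that $\mat A'$ is a principal submatrix of $\mat A$, that each degree changes by at most $1$, that $\avg(d_j-w)^2$ changes by $O(\sqrt w)=O(w/\omega)$, and that
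\begin{equation}\label{eq:dbar}
\bar d-\bar d'=\frac{2d_i-\bar d}{n-1}=p+O(\omega\sqrt w/n).
\end{equation}

\medskip\noindent\textit{Step 2: the vector $\mat y$ in a typical graph.}
The matrix $\mat Q=\mat D^{-1/2}\mat A\mat D^{-1/2}$ is within $C/\sqrt w$ of a matrix of rank one. By Weyl's inequalities, all its eigenvalues are $O(w^{-1/2})$, except for the eigenvalue $1$ with eigenvector $\mat D^{1/2}\ones$. Hence, uniformly in $\alpha$,
\begin{equation}\label{eq:res}
(\mat D-\alpha\mat A)^{-1}=\mat D^{-1}+\frac\alpha{1-\alpha}\,\frac{\ones\ones^T}{\vol(G)}+\mat E,\qquad\|\mat E\|_2\le Cw^{-3/2}.
\end{equation}
Put $\mat f=-\mat D^{-1}\boldsymbol\xi$ and $\phi_j=\xi_j^2/(\bar dd_j)$. By \eqref{eq:y},
\begin{equation}\label{eq:split}
\mat y=\mat f+\mat g=-\boldsymbol\xi/\bar d+\boldsymbol\phi+\mat g,\qquad
\mat g=\alpha\mat D^{-1}\mat Z=\sum_{m\ge1}\alpha^m(\mat D^{-1}\mat A)^m\mat f .
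\end{equation}
Let $\mat H=\sum_{m\ge1}|(\mat D^{-1}\mat A)^m\mat f|$, with absolute values taken entrywise. This vector does not depend on $\alpha$, and $|g_j|\le H_j$. We have $\mat d^T\mat f=0$ and $\|\mat f\|_2\le C\sqrt{n/w}$, so the eigenvalue bound gives the first of the estimates
\begin{equation}\label{eq:means}
\|\mat H\|_2\le C\sqrt n/w,\qquad\avg g_j=O(w^{-3/2}),\qquad\avg\phi_j=\frac{q+O(1/\omega)}w .
\end{equation}
For the second, $\mat d^T\mat g=0$ gives $\sum_jg_j=-\boldsymbol\xi^T\mat g/\bar d$, and we apply Cauchy--Schwarz. The third follows from $\phi_j=\xi_j^2/\bar d^{\,2}+O(|\xi_j|^3/w^3)$ and typicality.

\medskip\noindent\textit{Step 3: the event $\cG$.}
Let $\cG$ be the event of Step 1, together with the following conditions for every $i$:
\begin{equation}\label{eq:good}
\sum_{j\in N(i)}(d_j'-w)^2\le Cw^2,\qquad\#\{j\in N(i):H_j'>\sqrt\omega/w\}\le\eta w,\qquad|L_i|\le C\omega .
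\end{equation}
Condition on a typical $G-i$, with constant $C_1$. The indicators $a_j=A_{ij}$ are then independent Bernoulli variables, so
\[
\EE\exp\Bigl(\sum_ja_j\frac{(d_j'-w)^2}{C_1w}\Bigr)\le\exp\Bigl(p\sum_je^{(d_j'-w)^2/(C_1w)}\Bigr)\le e^{C_1w}.
\]
Thus for large $C$ the first condition fails with probability at most $e^{-2w}\le n^{-2}$. By \eqref{eq:means}, at most $Cn/\omega$ vertices have $H_j'>\sqrt\omega/w$. So the second condition fails with probability at most $(C/(\eta\omega))^{\eta w}\le n^{-2}$. Lemma~\ref{lem:lin}(b) with $U=\{i\}$, whose proof does not use the present lemma, gives $\PP(|L_i|>C\omega,\ d_i\in\cK)\le n^{-2}$. Hence $\cG$ holds w.h.p.

\medskip\noindent\textit{Step 4: proof of (a).}
Work on $\cG$ and fix $\alpha$. Put $M=\|\mat Z\|_\infty$ and $\Theta=1+M/w$. By \eqref{eq:split}, $\|\mat g\|_\infty\le CM/w$ and $\|\mat y\|_\infty\le C\Theta$. Fix $i$, and let $k=d_i$, $\mat a=(A_{ij})_{j\ne i}$ and $\mat x=(y_j-y_j')_{j\ne i}$. Subtracting the equations \eqref{eq:y} of $G$ and $G-i$ gives
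\[
(\mat D'-\alpha\mat A')\mat x=\mat r,\qquad r_j=\bar d-\bar d'-a_j(1+y_j-\alpha y_i).
\]
By \eqref{eq:dbar}, $\|\mat r\|_\infty\le C\Theta$ and $\|\mat r\|_2\le C\Theta\sqrt w$. Using $\mat d^T\mat y=\mat d'^T\mat y'=0$ and the $i$th row of \eqref{eq:y}, we get
\begin{equation}\label{eq:sumr}
\frac{\ones^T\mat r}{1-\alpha}=\mat d'^T\mat x=-ky_i-Z_i,\qquad ky_i=\bar d-k+\alpha Z_i .
\end{equation}
The factor $1/(1-\alpha)$ in \eqref{eq:res} therefore cancels, and
\begin{equation}\label{eq:x}
\mat x=\mat D'^{-1}\mat r+O\Bigl(\frac{\omega\sqrt w+M}{nw}\Bigr)\ones+\mat E'\mat r,\qquad\|\mat E'\mat r\|_2\le C\Theta/w .
\end{equation}
In particular $\|\mat x\|_\infty\le C\Theta/w$. Since $g_j'=g_j+(f_j-f_j')-x_j$ and $|f_j-f_j'|\le C/w$,
\begin{equation}\label{eq:ginf}
\|\mat g'\|_\infty\le C(1+M)/w .
\end{equation}
The definition of $L_i$ can be written as
\[
-wL_i=\mat a^T\boldsymbol\xi'+(k-(n-1)p)(\bar d'-(n-2)p).
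\]
The last product is $O(w\omega^2/\sqrt n)$. Also $|L_i|\le C\omega$ and $\bar d'/w=1+O(\omega/\sqrt{nw})$. Hence $-\mat a^T\boldsymbol\xi'/\bar d'=L_i+O(1/\omega)$. Applying \eqref{eq:split} to $G-i$, we obtain
\begin{equation}\label{eq:Z}
Z_i=\mat a^T(\mat y'+\mat x)=L_i+\mat a^T\boldsymbol\phi'+\mat a^T\mat g'+\mat a^T\mat x+O(1/\omega).
\end{equation}
Here $|\mat a^T\mat x|\le C\Theta$. By \eqref{eq:good} and \eqref{eq:ginf}, $0\le\mat a^T\boldsymbol\phi'\le C$ and
\[
|\mat a^T\mat g'|\le k\sqrt\omega/w+\eta w\|\mat g'\|_\infty\le C\sqrt\omega+C\eta(1+M).
\]
So $|Z_i-L_i|\le C(\sqrt\omega+\eta M)$ for every $i$. Taking the maximum over $i$ and using $\eta\to0$ gives $M\le C\omega$. Substituting back gives $|Z_i-L_i|\le C\eta\omega$. As $\rho_i=Z_i-L_i-\alpha(1-k/w)$, this proves (a).

\medskip\noindent\textit{Step 5: proof of (b).}
On $\cG$ we now know that $\Theta=O(1)$ and $\|\mat g\|_\infty,\|\mat g'\|_\infty\le C\omega/w\le C/\omega$. By \eqref{eq:good} and Cauchy--Schwarz, $\sum_{j\in N(i)}|d_j'-w|\le Cw^{3/2}$. Therefore
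\[
\sum_{j\in N(i)}\frac1{d_j'}=\frac kw+O(1/\omega),\qquad\sum_{j\in N(i)}\frac{|y_j|}{d_j'}=O(1/\omega).
\]
From \eqref{eq:x}, \eqref{eq:dbar} and \eqref{eq:sumr},
\[
\mat a^T\mat x=\frac kw(p-1+\alpha y_i)+O(1/\omega)=-\frac{qk}w+\alpha\Bigl(1-\frac kw\Bigr)+O(1/\omega).
\]
By \eqref{eq:means}, $qk/w=k\avg\phi_j'+k\avg g_j'+O(1/\omega)$. So \eqref{eq:Z} becomes
\begin{equation}\label{eq:rho}
\rho_i=\sum_{j\in N(i)}(\phi_j'-\avg\boldsymbol\phi')+\sum_{j\in N(i)}(g_j'-\avg\mat g')+O(1/\omega)\qquad\text{on }\cG .
\end{equation}

Condition on $G-i$ and on $d_i=k$, so that $N(i)$ is a uniform $k$-subset of $V\setminus\{i\}$. We may assume that $G-i$ is typical and that $\|\mat g'\|_\infty\le C/\omega$, since otherwise $\cG$ cannot occur. Let $\mat z$ be either of the two centred vectors in \eqref{eq:rho}. Then
\[
\avg\,z_j^2e^{2\omega|z_j|}\le C/w^2 .
\]
For $\mat g'$ this follows from \eqref{eq:means} and the bound on $\|\mat g'\|_\infty$. For $\boldsymbol\phi'$ it follows from $\phi_j'\le C\xi_j'^2/w^2$, $\omega/w\to0$ and the exponential moment in Step 1.

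The expectation of a convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement \cite[Theorem 4]{Hoe}. With $e^x\le1+x+x^2e^{|x|}/2$, this gives
\[
\EE\,e^{\pm2\omega\,\mat a^T\mat z}\le\bigl(\avg e^{\pm2\omega z_j}\bigr)^k\le(1+C\omega^2/w^2)^k\le C .
\]
Part (b) follows from \eqref{eq:rho} and Cauchy--Schwarz. \qed

\section{Proofs of the other lemmas in Section \ref{sec:bulk}}\label{ap:gauss}

\subsection{Proof of Lemma \ref{lem:lin}}

(a) The variable $|N(u)\cap U|$ is binomial with mean at most $w/\log n$. It exceeds $\eta w$ with probability at most $(e/(\eta\log n))^{\eta w}$. The sum in \eqref{eq:BU} has independent centred terms bounded by $1$, and variance at most $np^2$. If $w\ge\log^2n$, Bernstein's inequality bounds its failure probability by $2e^{-\eta^2w/3}$. Otherwise Bennett's inequality bounds it by $2(ep/\eta)^{\eta w}$. Each of these bounds decays faster than any power of $n$, and we sum over $u$ and $v$.

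(b) Let $W=V\setminus U$. For $u,v\in U$, the conditional covariance of $L_u^U$ and $L_v^U$ is
\[
\frac{pq}{w^2}\Bigl[(|W|-2)\sum_{j\in W}B_{uj}B_{vj}+\sum_{j\in W}B_{uj}\sum_{j\in W}B_{vj}\Bigr].
\]
On $\cB_U$ we have $\sum_{j\in U\setminus\{u\}}|B_{uj}|\le\eta w+p|U|=o(w)$. Hence, for $u\ne v$,
\[
\sum_{j\in W}B_{uj}=d_u-w+o(w),\quad\sum_{j\in W}B_{uj}^2=qd_u+p(w-d_u)+o(w),\quad\sum_{j\in W}B_{uj}B_{vj}=o(w).
\]
Since $p|d_u-w|=o(w)$ and $d_u=O(w)$, we obtain
\begin{equation}\label{eq:cov}
\operatorname{Cov}(L_u^U,L_v^U\mid\cF_U)=q^2\frac{d_u}w\,1_{\{u=v\}}+o(1).
\end{equation}
Given $\cF_U$, the variable $\sum_a\lambda_aL^U_{u_a}$ is a sum of independent centred terms, each bounded by $O(\omega/w)=o(1)$. The logarithm of its exponential moment is therefore $1/2+o(1)$ times its variance.

(c) Condition on $N(u)$, and assume the first two conditions in \eqref{eq:BU} for $u$. Then $L_u-L_u^U$ is a sum of independent centred terms bounded by $2/w$, indexed by the pairs that meet $U$ and avoid $u$. Its variance is at most
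\[
\frac{2p}{w^2}\Bigl(n\sum_{j\in U\setminus\{u\}}B_{uj}^2+|U|\sum_{l\ne u}B_{ul}^2\Bigr)=o(1).
\]
By Bernstein's inequality, it exceeds $\varepsilon\omega$ in absolute value with probability at most $n^{-2}$, for each fixed $\varepsilon>0$. A union bound proves the first claim. If $|U|$ is bounded, summing these terms directly gives, on $\cB_U$,
\begin{equation}\label{eq:small}
L_u-L_u^U=-\sum_{v\in U\setminus\{u\}}B_{uv}\frac{d_v-w}w+o(1),
\end{equation}
which is $O(1)$. \qed

\subsection{Proof of Lemma \ref{lem:loc}}

Let $U=\{u_1,\dots,u_r\}$.

(a) For $0\le j<r$ and $k\in\cK$, with $(x)_j$ the falling factorial,
\begin{equation}\label{eq:bin}
\frac{\PP(\mathrm{Bin}(n-r,p)=k-j)}{b_k}=\frac{(k)_j\,(n-1-k)_{r-1-j}}{(n-1)_{r-1}\,p^jq^{r-1-j}}\sim\Bigl(\frac kw\Bigr)^j .
\end{equation}
Given the edges inside $U$, the degrees of its vertices are independent. Averaging over these edges gives
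\[
\PP(\cE)\sim\prod_ab_{k_a}\prod_{a<a'}\Bigl(q+p\,\frac{k_ak_{a'}}{w^2}\Bigr),
\]
and the last product tends to $1$. The same computation shows that $\PP(A_{uv}=1\mid\cE)=O(p)$ for $u,v\in U$.

(b) We have $\cE\in\cF_U$ and $\PP(\cE)\ge n^{-C}$, so $\PP(\cB_U^c\mid\cE)\le1/n$ by Lemma~\ref{lem:lin}(a). Lemma~\ref{lem:lin}(b) with bounded $\lambda_a$ gives the stated limit for the $L^U_{u_a}$. The sum in \eqref{eq:small} has conditional absolute mean $O(p\omega/\sqrt w)=o(1)$, so the limit also holds for the $L_{u_a}$.

(c) Lemma~\ref{lem:lin}(b),(c) gives $\PP(|L_{u_1}|\ge x\mid\cE)\le C_\lambda e^{-\lambda x}+1/n$. On $\cG$ only $x\le C\omega$ is relevant, and for such $x$ the term $1/n$ is absorbed by the first one.

For $r=1$, the bound on $\rho_{u_1}$ follows from Lemma~\ref{lem:exp}(b) and Markov's inequality. For $r=2$, the event $\cE$ is contained in $\{d_{u_1}=k_1\}\cap\cE'$, where $\cE'$ says that $u_2$ has degree $k_2$ or $k_2-1$ in $G-u_1$. The event $\cE'$ depends only on $G-u_1$, and $\PP(\cE')\le Cb_{k_2}$ by \eqref{eq:bin}. Lemma~\ref{lem:exp}(b) gives
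\[
\PP(|\rho_{u_1}|\ge x,\ \cG,\ \cE)\le Ce^{-\omega x}b_{k_1}b_{k_2},
\]
and we divide by $\PP(\cE)$. \qed

\end{document}
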